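\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Certified Walls for Polynomial Abstractions\\ of Sigmoid and Softmax Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial set propagation replaces each gate of a controller by a polynomial and a rigorous remainder. Xie and Alanwar showed that, for a scalar gate, Taylor polynomials certify only sets of bounded width, whereas Chebyshev polynomials certify any width at a nearly linear degree. We determine what the best polynomial can certify, for gates with any number of modes. For the softmax of $n$ logits on $[-w,w]^n$, with $w\ge1$ and $\ell_1$ tolerance $e^{-L}\le10^{-4}$, the least total degree is
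\[
\Theta\Big(L\,\frac{w}{\lambda}\,e^{\lambda/2}\Big),\qquad \lambda=\min\{2w,\ \log(e+n/L)\},
\]
with absolute constants. For $n=o(L)$ and large $w$ we also find the leading term, $2wL/\pi$. With two modes this removes a logarithm from the known bound and proves that no basis does better. With many modes the behavior changes: in every basis the certified half-width at degree $N$ is at most $\log(N/L)+O(1)$ until $N$ reaches order $\sqrt{nL}$, and only then does linear growth begin. The upper bounds are explicit constructions and hold for boxes with any center.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reachability method that stores its sets as polynomial zonotopes can apply polynomial maps exactly. Any other nonlinearity must be traded for a polynomial and a remainder valid on the entire current set. At a given degree $N$ and tolerance $\eps=e^{-L}$, the trade is possible only up to some half-width, which Xie and Alanwar \cite{XA} call the \emph{certified wall}.

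Their main theorem \cite[Thm.~1]{XA} treats a scalar function with a conjugate pair of poles at distance $d$ from the center of the set. It bounds the Taylor wall by $d\,(N\eps/c)^{1/(N+1)}$, and it gives a degree at which Chebyshev interpolation reaches any half-width $w$. For the sigmoid centered at its switch, that degree has order $w(L+\log w)$.

This leaves three gaps. At fixed tolerance the guaranteed wall has order $N/\log N$ rather than $N$. The lower bound concerns Taylor polynomials only. And a sigmoid chooses between just two modes, while a mixture of experts or an attention head chooses among $n$ through a softmax.

The last gap is the serious one, because singularities alone suggest the wrong answer. For every $n$, softmax is holomorphic where all $|\im z_j|<\pi/2$, so one might expect degree $O(wL)$ whatever the number of modes. We show that the degree can instead be exponential in $w$, and we find its order jointly in $n$, $w$ and $\eps$.

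\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The optimal degree law} (Section~\ref{sec:theory}). Our main result, Theorem~\ref{thm:main}, gives the least degree for softmax up to absolute constants, and its leading term when the modes are few. The lower bounds hold for all polynomials. As a first step, Theorem~\ref{thm:scalar} makes both halves of the scalar dichotomy two-sided.
\item \textbf{Wall laws} (Section~\ref{sec:laws}). The best wall is logarithmic and then linear in the degree. Up to constants, the hardest box is centered where all logits tie.
\item \textbf{An abstraction that attains the law} (Section~\ref{sec:method}). It is assembled from filtered Chebyshev expansions and loses no logarithm in any parameter.
\end{enumerate}

\section{Related work}\label{sec:related}

We first list the nearest results, then the origins of the tools.

\paragraph{Softmax in verification and encrypted computation.}
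The transformer of \cite{XA} nests softplus and sigmoid abstractions. It is proved sound, without a degree bound. Convex and conic enclosures are developed in \cite{Wei,Ataei}. For homomorphic evaluation on $[-M,0]^n$ with $M\ge\log n$, Cho et al.\ \cite{Cho} obtain multiplicative depth $(1+o(1))\log_2n\,\log_2M$. The resulting degree bound is $M^{(1+o(1))\log_2 n}$.

\paragraph{Approximate degree and Gibbs sampling.}
The OR of $n$ bits has approximate degree $\Theta(\sqrt n)$ \cite{NS}, and $\Theta(\sqrt{nL})$ at error $e^{-L}$ for $1\le L\le n$ \cite{BCWZ}. Softmax is a Gibbs distribution, with $w$ in the role of inverse temperature. Quantum Gibbs samplers \cite{PW,GSLW} use $w\sqrt n$ queries up to logarithmic factors, and query algorithms give rise to polynomials \cite{Beals}. Closest to our formula is the recent bound of Arihara and Murao \cite[Cor.~8]{AM}: at low temperature, $\Omega(w\sqrt n/\log n)$ queries are necessary. A lower bound on queries does not imply one on degree. We know of no earlier degree bounds for softmax that match up to constants.

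\paragraph{Classical approximation.}
Best approximation of simple fractions goes back to Chebyshev and Bernstein, and the ellipse bound without the factor $1/(\rho-1)$ is Akhiezer's \cite{Akh}. Lemma~\ref{lem:filter} is a vector-valued form of that bound, using the multiplier that Babenko \cite{Bab} used on the disc. Theorem~\ref{thm:scalar} follows from such tools, and we claim no new technique for it.

\paragraph{Borrowed techniques.}
Formula \eqref{eq:gumbel} is the Gumbel-max identity \cite{Yel}. Lemma~\ref{lem:or} adds a decay weight to the small-error OR polynomial \cite{BCWZ,SheAlg}. Lemma~\ref{lem:guard} is a polynomial form of the recursion of H{\o}yer, Mosca and de Wolf \cite{HMW}, which alternates amplification with error reduction. Lemma~\ref{lem:subst} is an analytic counterpart of Sherstov's robust composition \cite{SheRob}. Our summation over thresholds resembles the rank argument of \cite{DH}. In the lower bound, the use of positive Fourier coefficients follows Newman and Rivlin \cite{NR}, and the control of homogeneous parts along lines appears in \cite{SheRob,PP}.

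\section{Problem Setup and Preliminaries}\label{sec:setup}

This section defines the quantities to be bounded and records two univariate estimates. Logarithms are natural. The letters $c,C$ and the symbols $O,\asymp$ involve positive absolute constants unless a dependence is stated.

\subsection{Abstractions and walls}

Let $\sigma(x)=1/(1+e^{-x})$, and let $a:\R^n\to\R^n$ be the softmax, $a_i(x)=e^{x_i}/\sum_je^{x_j}$. For $n=2$ we have $a_1=\sigma(x_1-x_2)$. An \emph{abstraction} of degree $N$ and tolerance $\eps$ on $X=m+[-w,w]^n$ is a real polynomial map $q$ of total degree at most $N$ with
\begin{equation}\label{eq:abs}
\sup_{x\in X}\ \sum_{i=1}^n|a_i(x)-q_i(x)|\le\eps .
\end{equation}
Equivalently, $\eps$ is a sound remainder for every gated output $\sum_iv_ia_i$ with $|v_i|\le1$. These outputs include all margins $a_i-a_j$.

Write $L=\log(1/\eps)$. Let $N^*(n,w,\eps)$ be the least degree in \eqref{eq:abs} for $m=0$. The \emph{optimal wall} is $w^*(N)=\sup\{w:N^*(n,w,\eps)\le N\}$.

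\subsection{Polynomial growth and a filtered Chebyshev expansion}

If a complex polynomial $P$ of degree at most $N$ has $|P|\le1$ on $[-1,1]$, then Bernstein's growth inequality \cite{DL} gives
\begin{equation}\label{eq:growth}
|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^N\le\min\{e^{|z|},\,2|z|+1\}^N\qquad(z\in\mathbb C).
\end{equation}

For an interval $[m-w,m+w]$ let $\El_\eta=\{m+w\cos\theta:|\im\theta|\le\eta\}$. This is the Bernstein ellipse with $\rho=e^\eta$. Its semi-minor axis is $\beta=w\sinh\eta$, and its semi-major axis is at most $w+\beta$. For a Chebyshev series $g=\sum_kc_kT_k((x-m)/w)$ put
\[
\Pi_Ng=\sum_{0\le k<N}\big(1-e^{-2(N-k)\eta}\big)c_kT_k\big((x-m)/w\big),\qquad \Pi_0g=0 .
\]

\begin{lemma}[Filtered expansion]\label{lem:filter}
Let $g$ take values in a Banach space and be holomorphic near $\El_\eta$, with $\|g\|\le M$ on $\El_\eta$. Then $\|g-\Pi_Ng\|\le3Me^{-N\eta}$ on $[m-w,m+w]$.
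\end{lemma}

\begin{proof}
Let $F(\theta)=g(m+w\cos\theta)=\sum_kF_ke^{ik\theta}$. The functions $F(\theta\mp i\eta)$ have coefficients $F_ke^{\pm k\eta}$. Convolve them with the kernels whose coefficients are $e^{-N\eta-|k\mp N|\eta}$. These are modulated Poisson kernels of $L^1$ norm $e^{-N\eta}$. The two results add up to a function with coefficients
\[
F_k\big(\min\{1,e^{-2(N-|k|)\eta}\}+e^{-2(N+|k|)\eta}\big).
\]
The first summand represents $g-\Pi_Ng$. The second represents $F$ convolved with a Poisson kernel of norm $e^{-2N\eta}$. The error is therefore at most $M(2e^{-N\eta}+e^{-2N\eta})$.
\end{proof}

\section{The optimal certified wall: logarithmic growth below degree $\sqrt{nL}$, linear growth above it}\label{sec:theory}

We settle the scalar case, state the law for $n$ modes, and prove its lower bounds. The constructions follow in Section~\ref{sec:method}.

\subsection{One argument: a two-sided dichotomy}

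Let $E_N(g)$ be the least uniform error of a polynomial of degree at most $N$ on $[m-w,m+w]$. Let $\mathcal T_Ng$ be the Taylor polynomial at $m$.

\begin{theorem}[Scalar walls]\label{thm:scalar}
Let $g(z)=A/(z-\zeta)+\bar A/(z-\bar\zeta)+h(z)$ be real on the real axis, with $A\ne0$, $\delta=\im\zeta>0$ and $d=|\zeta-m|$.
\begin{enumerate}
\item[(i)] Suppose $h$ is holomorphic for $|z-m|<d_2$, where $d_2>d$, and let $I\subset(0,d_2)$ be compact. For all large $N$ and all $w\in I$,
\[
\sup_{|x-m|\le w}|g-\mathcal T_Ng|\asymp(w/d)^{N+1},
\]
with constants depending on $g,m,I$.
\item[(ii)] Suppose $h$ is holomorphic and bounded near the strip $|\im z|\le\delta_2$, where $\delta_2>\delta$. Let $w_0>0$ be such that $\zeta$ is interior to the ellipse with foci $m\pm w_0$ and semi-minor axis $\delta_2$. Define $\eta=\eta(w)$ by $\zeta\in\partial\El_\eta$. For all $N\ge0$ and $w\ge w_0$,
\[
E_N(g)\asymp e^{-N\eta},
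\]
with constants independent of $N$ and $w$. Thus the least degree is $(L+O(1))/\eta$, and $w\eta\to\delta$ as $w\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) removes the factor $N$ from the Taylor bound of \cite{XA}. Part (ii) removes the term $w\log w$ from the Chebyshev degree and shows that the result is optimal. It covers $\sigma$, $\tanh$ and $1/(1+x^2)$. For $\sigma$ with $m=0$, take $\zeta=i\pi$ and $\delta_2=2\pi$. Then every $w_0>0$ is admissible and $\eta=\arsinh(\pi/w)$.

\begin{proof}
\emph{(i) Taylor polynomials.} As in \cite{XA}, the poles contribute the tail
\[
2\re\Big[\frac{A}{m-\zeta}\,\frac{u^{N+1}}{1-u}\Big],\qquad u=\frac{x-m}{\zeta-m}.
\]
The tail of $h$ is $O((w/d')^{N+1})$ for a fixed $d'$ with $\max(d,\max I)<d'<d_2$, and is negligible. The upper bound follows from $|1-u|\ge\delta/d$. At the endpoints $u=\pm u_0$ with $u_0\notin\R$, so $1/(1-u_0)$ and $1/(1+u_0)$ are linearly independent over $\R$. Hence $\max_\pm|\re(z/(1\mp u_0))|\ge c|z|$ for all $z$, uniformly for $w\in I$. This gives the lower bound.

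\emph{(ii) Best polynomials.} Write $\zeta=m+wJ(v)$, where $J(v)=(v+1/v)/2$ and $|v|=\rho=e^\eta$. As $w\to\infty$ we have $v\to i$, and $\delta=w\sinh\eta\,\sin(\arg v)$ gives $w\eta\to\delta$. Put $\eta_2=\arsinh(\delta_2/w)$. On $[w_0,\infty)$ the ratio $\eta_2/\eta$ is continuous, exceeds $1$, and tends to $\delta_2/\delta$. So $\eta_2\ge(1+c)\eta$, and Lemma~\ref{lem:filter} gives $E_N(h)\le Ce^{-(1+c)N\eta}$.

Truncating the expansion
\[
\frac1{\zeta-x}=\frac{2}{w(v-1/v)}\Big(1+2\sum_{k\ge1}v^{-k}T_k\big((x-m)/w\big)\Big)
\]
at degree $N$ costs at most $4\rho^{-N}/(w|v-1/v|(\rho-1))\le C\rho^{-N}$. This proves the upper bound.

For the lower bound let $q$ be a best approximant of $g-h$. The function
\[
(g-h-q)\big(m+wJ(\xi)\big)\;\xi^{-N}\,\frac{(\xi-v)(\xi-\bar v)}{(1-\bar v\xi)(1-v\xi)}
\]
is holomorphic for $|\xi|\ge1$, infinity included. On $|\xi|=1$ its modulus is at most $E_N(g-h)$. The maximum principle at $\xi=v$ yields
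\[
E_N(g-h)\ge\frac{|A|\,|v-\bar v|}{w\,|J'(v)|\,(\rho^2-1)\,|1-v^2|}\,\rho^{-N}.
\]
The prefactor is continuous, positive, and tends to $|A|/(2\delta)$. Hence $E_N(g)\ge ce^{-N\eta}-Ce^{-(1+c)N\eta}$, which proves the claim when $N\eta$ is at least a constant $C'$. For smaller $N$, compare with degree $\lceil C'/\eta\rceil$ and use that $\eta$ is bounded.
\end{proof}

\subsection{Many arguments: the degree law}

\begin{theorem}[Optimal degree of a softmax abstraction]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $w\ge1$, $0<\eps\le10^{-4}$ and $\lambda=\min\{2w,\log(e+n/L)\}$. Then
\begin{enumerate}
\item[(i)] $\displaystyle c\,L\,\frac w\lambda\,e^{\lambda/2}\ \le\ N^*(n,w,\eps)\ \le\ C\,L\,\frac w\lambda\,e^{\lambda/2}$;
\item[(ii)] $\displaystyle \frac{L-C}{\arsinh\big(\pi/(2w-\log2)\big)}\ \le\ N^*(n,w,\eps)\ \le\ \frac{L+Cn\log(2+L/n)}{\arsinh\big(\pi/(2w)\big)}$.
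\end{enumerate}
For even $n$ the term $\log2$ on the left of (ii) can be dropped. The upper bounds hold on $m+[-w,w]^n$ for every $m\in\R^n$. The lower bounds already hold for the single output $a_1+\dots+a_{\lceil n/2\rceil}$.
\end{theorem}

Table~\ref{tab:regimes} spells out the regimes.

\begin{table}[h]
\centering
\caption{Least degree of a softmax abstraction.}\label{tab:regimes}
\begin{tabular}{lll}
\toprule
regime & condition & $N^*$\\
\midrule
few modes & $n\le L$ & $\Theta(wL)$\\
few modes, in the limit & $w\to\infty$, $L/n\to\infty$ & $(1+o(1))\,2wL/\pi$\\
many modes, narrow box & $n\ge L$, $2w\le\log(e+n/L)$ & $\Theta(Le^{w})$\\
many modes, wide box & $n\ge L$, $2w\ge\log(e+n/L)$ & $\Theta\big(w\sqrt{nL}/\log(e+n/L)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Wall laws}\label{sec:laws}

Inverting the theorem gives the wall. For a gate $a(x/\tau)$ of temperature $\tau$, all widths below are multiplied by $\tau$.

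\begin{corollary}[Two growth phases]\label{cor:wall}
Let $\eps\le10^{-4}$ and $\kappa=e+n/L$. There are absolute $c_0,C_0>0$ such that, for $N\ge C_0L$,
\[
w^*(N)=\log(N/L)+O(1)\quad\text{if }N\le c_0L\sqrt\kappa,
\qquad
w^*(N)\asymp\frac{N\log\kappa}{L\sqrt\kappa}\quad\text{otherwise}.
\]
\end{corollary}

\begin{corollary}[The full tie is the worst center]\label{cor:center}
For $w\ge1$ and $\eps\le10^{-4}$, no box of half-width $w$ needs more than a constant times the degree needed at $m=0$.
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:wall} and~\ref{cor:center}]
The function $\psi(w)=we^{\lambda/2}/\lambda$ is continuous and increasing, with $\psi(1)\le2$. Its inverse is $\log(2y)$ for $y\le\sqrt\kappa/2$ and $y\log\kappa/\sqrt\kappa$ beyond. Take $C_0=2C$ and $c_0=c/2$, with $c,C$ from Theorem~\ref{thm:main}(i). Then
\[
\psi^{-1}\big(N/(CL)\big)\le w^*(N)\le\psi^{-1}\big(N/(cL)\big).
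\]
In the first case both arguments lie on the logarithmic branch. In the second, an argument $y$ on that branch has $y\ge2$ and $y\asymp\sqrt\kappa$, so $\log(2y)\asymp y\log\kappa/\sqrt\kappa$. Corollary~\ref{cor:center} holds because the upper bound is valid at every center.
\end{proof}

\subsection{Lower bounds for every basis}\label{sec:lower}

Put $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$ and $s_0=\log(n_1/n_2)\in[0,\log2]$. Let $f=a_1+\dots+a_{n_1}$, and let $N_f(w,\eps)$ be the least degree that approximates $f$ within $\eps$ on $[-w,w]^n$. Clearly $N^*\ge N_f$. We assume $\eps\le10^{-4}$, so $L>9$. For $w\ge1/2$ the function $f$ takes both values $\sigma(s_0\pm1)$, so $N_f(w,2\eps)\ge1$.

The first lemma uses only the corners of a box. The second transfers a bound from a small box to a larger one.

\begin{lemma}[Corners]\label{lem:corner}
If $w\ge1/2$ and $n\ge L$, then $N_f(w,2\eps)\ge cL\min\{\sqrt{n/L},\,e^w\}$.
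\end{lemma}

\begin{proof}
Let $q$ approximate $f$ within $2\eps$, with degree $N=N_f(w,2\eps)$. Fix the first $n_1$ logits at $-w$. Independently set each other logit to $w$ with probability $\sin^2(\theta/2)$, and to $-w$ otherwise. Then $\E q$ is a trigonometric polynomial in $\theta$ of degree at most $N$. If $r$ logits equal $w$, then
\[
f=\frac{n_1}{n}\,\frac{\alpha}{\alpha+r},\qquad\alpha=\frac{n}{e^{2w}-1}.
\]
Let $U\in[0,1]$ be random with $\Pr[U\ge u]=(1-u)^\alpha$. Then $\alpha/(\alpha+r)=\E(1-U)^r$, and therefore
\[
\varphi(\theta):=\frac n{n_1}\,\E f=\E\Big(1-\frac U2+\frac U2\cos\theta\Big)^{n_2}=\E e^{i\theta Y}.
\]
Here, given $U$, the variable $Y$ is a sum of $n_2$ independent steps. Each step equals $1$ or $-1$ with probability $U/4$ apiece, and $0$ otherwise.

The function $\varphi$ is within $4\eps$ of a trigonometric polynomial of degree $N$. The de la Vall\'ee Poussin operator $V$ \cite{DL} has norm at most $3$. Its multipliers lie in $[0,1]$, equal $1$ for $|k|\le N$, and vanish for $|k|\ge2N$. Since the Fourier coefficients of $\varphi$ are the probabilities $\Pr[Y=k]$,
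\begin{equation}\label{eq:tail}
\Pr[|Y|\ge2N]\le\varphi(0)-V\varphi(0)\le16\eps .
\end{equation}

To bound the tail from below, let $l=\lfloor L/9\rfloor\ge1$ and $u_0=\min\{1/2,l/\alpha\}$. Because $1-u\ge4^{-u}$ on $[0,1/2]$, we have $\Pr[U\ge u_0]\ge4^{-l}$. Condition on such a value of $U$, and form $l$ disjoint blocks of $\lfloor n_2/l\rfloor\ge n/(6l)$ steps. Each block sum has variance
\[
v\ge v_0:=\frac{nu_0}{12\,l}=\frac1{12}\min\Big\{\frac n{2l},\,e^{2w}-1\Big\}\ge\frac1{12},
\]
and fourth moment at most $3v^2+v\le15v^2$. By symmetry and the Paley--Zygmund inequality, it is at least $\sqrt{v_0}/2$ with probability at least $\frac12\cdot\frac9{16}\cdot\frac1{15}=\frac3{160}$. The unused steps have a nonnegative sum with probability at least $1/2$. Counting both signs,
\[
\Pr\big[|Y|\ge l\sqrt{v_0}/2\big]\ge(3/640)^l\ge e^{-0.6L}>16\eps .
\]
Comparison with \eqref{eq:tail} gives $N>l\sqrt{v_0}/4$, which is the claim.
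\end{proof}

\begin{lemma}[Dilation]\label{lem:dilate}
Let $1/2\le w'\le w$ and $N'=N_f(w',2\eps)$. Then
\[
N_f(w,\eps)\ge\frac{w}{w'}\,\frac{N'}{e}\,\min\big\{1/2,\ (\eps/4)^{1/N'}\big\}.
\]
\end{lemma}

\begin{proof}
Let $q$ attain $N=N_f(w,\eps)$, so that $|q|\le2$ on $[-w,w]^n$. Put $B=Nw'/w$. For $x\in[-w',w']^n$, inequality \eqref{eq:growth} gives $|q(zx)|\le2e^{B|z|}$ for all complex $z$. By Cauchy's estimate on $|z|=k/B$, the homogeneous part of degree $k\ge1$ satisfies $|q_k(x)|\le2(eB/k)^k$.

If $eB/N'>1/2$ we are done. Otherwise, deleting all parts of degree at least $N'$ changes $q$ by at most $4(eB/N')^{N'}$ on the small box. By the definition of $N'$, what remains has error above $2\eps$ there. Hence $4(eB/N')^{N'}>\eps$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{(ii)} Set the first $n_1$ logits to $(s-s_0)/2$ and the others to $-(s-s_0)/2$. On this line $f=\sigma(s)$, and the point lies in the box for $|s|\le2w-s_0$. Theorem~\ref{thm:scalar}(ii), with $g=\sigma$ and $w_0=1$, gives at every tolerance
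\begin{equation}\label{eq:line}
N_f(w,\eps)\,\arsinh\frac{\pi}{2w-s_0}\ge L-C .
\end{equation}
Here $s_0\le\log2$, and $s_0=0$ for even $n$.

\emph{(i)} If $n\ge L$, take $w'=\lambda/2$. Then $e^{w'}\le2\sqrt{n/L}$, so Lemma~\ref{lem:corner} gives $N'\ge cLe^{\lambda/2}$. If $n<L$, then $\lambda\asymp1$ and we take $w'=1$. Now \eqref{eq:line} at tolerance $2\eps$, together with $N'\ge1$, gives $N'\ge cL$. In both cases $(\eps/4)^{1/N'}$ is bounded below by a positive constant, and Lemma~\ref{lem:dilate} finishes the proof.
\end{proof}

\section{A softmax abstraction of optimal degree}\label{sec:method}

This section proves the upper bounds on an arbitrary box $X=m+[-w,w]^n$ with $w\ge1$.

\subsection{Softmax as an integral of products}

Let $G(y)=\exp(-e^y)$ and $\omega(y)=e^yG(y)=-G'(y)$. The substitution $s=e^{-t}$ shows that
\begin{equation}\label{eq:gumbel}
a_i(x)=\int_\R\omega(x_i-t)\prod_{j\ne i}G(x_j-t)\,dt .
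\end{equation}
This formula has no division, and each factor depends on one logit. For $|\im z|\le\beta<\pi/2$ we have $\re e^z\ge|e^z|\cos\beta$. Hence
\begin{equation}\label{eq:mag}
|G(z)|\le1,\qquad|1-G(z)|\le|e^z|,\qquad|\omega(z)|\le|e^z|,\qquad\int_\R|\omega(z-t)|\,dt\le\frac1{\cos\beta}.
\end{equation}
The map $z\mapsto\omega(z-\cdot)$ is holomorphic from $|\im z|<\pi/2$ into $L^1(\R)$. For few modes it is enough to expand every factor.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
Put $\eta_*=\arsinh(\pi/(2w))<2$ and
\[
\vartheta=\min\{1/2,\,n/L\},\quad\beta=(1-\vartheta)\pi/2,\quad\eta=\arsinh(\beta/w),\quad b=\lceil1/\eta\rceil\le3/\eta .
\]
Concavity gives $\eta\ge(1-\vartheta)\eta_*$ and $\cos\beta\ge\vartheta$.

Write each factor $g$ of \eqref{eq:gumbel} as $\sum_{r\ge0}(\Pi_{(r+1)b}\,g-\Pi_{rb}\,g)$. By Lemma~\ref{lem:filter}, term $r$ has degree below $(r+1)b$ and norm at most $6Me^{-rb\eta}$. Here $M=1$ for the factors $G$, uniformly in $t$, and $M=1/\vartheta$ for the factor $\omega$, in $L^1(dt)$.

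Multiply out, keep the terms with $|r|=r_1+\dots+r_n\le k$, and integrate in $t$. The result has degree at most $(k+n)b$. Its error, summed over $i$, is at most
\[
\frac{n6^n}{\vartheta}\sum_{|r|>k}e^{-|r|b\eta}
\le\frac{n6^n}{\vartheta}\,\frac{e^{-(1-\vartheta)kb\eta}}{(1-e^{-\vartheta})^n}
\le(12/\vartheta)^{2n}e^{-(1-\vartheta)kb\eta}.
\]
The least $k$ that makes the last expression at most $\eps$ gives degree at most
\[
\frac{L+2n\log(12/\vartheta)+3(n+1)}{(1-\vartheta)^2\,\eta_*}\le\frac{L+Cn\log(2+L/n)}{\eta_*},
\]
where we used $(1-\vartheta)^{-2}\le1+6\vartheta$ and $\vartheta L\le n$.
\end{proof}

\subsection{Three polynomial tools}

For many modes we read the product in \eqref{eq:gumbel} as the probability that none of $n-1$ independent coins shows heads. Lemma~\ref{lem:or} tests this cheaply when the number of heads is known to be small. Lemma~\ref{lem:guard} supplies a guard that switches the test off when many heads are expected. Lemma~\ref{lem:subst} turns both into polynomials in the logits.

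\begin{lemma}[Zero test]\label{lem:or}
For integers $R\ge\ell\ge1$ there is a real polynomial $P$ of degree at most $9\sqrt{R\ell}$ with $P(0)=1$, $|P|\le1$ on $[0,R]$, and
\[
|P(r)|\le\frac{e^{-\ell}}{(r+1)(r+2)}\qquad(r=1,\dots,R).
\]
\end{lemma}

\begin{proof}
For $1\le i\le\ell$ let $k_i=\lceil\sqrt{R/i}\,\rceil$ and $\beta_i=(1-\cos(\pi/(2k_i)))/i\le2/R$. The polynomial $T_{k_i}(1-\beta_ir)$ equals $1$ at $0$, vanishes at $i$, and is bounded by $1$ on $[0,R]$. Next let $k=\lceil e\sqrt{R/\ell}\,\rceil$ and
\[
F(r)=\frac{R\,(1-T_k(1-2r/R))}{2k^2r}.
\]
This polynomial has degree $k-1$, with $F(0)=1$ and $0\le F(r)\le\min\{1,\ell/(e^2r)\}$ on $(0,R]$.

Take $P(r)=F(r)^{\ell+1}\prod_iT_{k_i}(1-\beta_ir)$. It vanishes at $1,\dots,\ell$. For $\ell<r\le R$ we have $|P(r)|\le e^{-2\ell-2}\ell^2/r^2\le e^{-\ell}/(6r^2)$, and $(r+1)(r+2)\le6r^2$. The degree is at most $2e\sqrt{R\ell}+2\sqrt{R\ell}+\ell\le9\sqrt{R\ell}$.
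\end{proof}

\begin{lemma}[Guard]\label{lem:guard}
Let $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$, and let $K\ge1$ be an integer. There is a polynomial $\gamma:[0,1]^n\to[0,1]$ of degree at most $3^{K+1}$ such that
\begin{enumerate}
\item[(a)] $\gamma(u)\sum_{j:\,u_j\ge19/20}\alpha_j\le2\cdot9^{-K}$ for every $u\in[0,1]^n$;
\item[(b)] $\gamma(u)\ge1/2$ whenever $\sum_{j:\,u_j>1/20}\alpha_j\le20^{-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The majority polynomial $M_i(u)=\Pr[\Bin(2i-1,u)\ge i]$ satisfies $M_i(u)\le4^{i-1}u^i$ and $M_i(u)+M_i(1-u)=1$. So $\chi_k=M_1\cdots M_k$ has degree at most $k^2$, is at most $20^{-k}$ on $[0,1/20]$, and is at least $15/16$ on $[19/20,1]$. Put $\chi_0=1$ and $A_k=\sum_j\alpha_j\chi_k(u_j)$, so that $1\ge A_0\ge A_1\ge\dots\ge0$. Define
\[
\gamma_0=1,\qquad s_k=9^k\gamma_kA_{k+1},\qquad\gamma_{k+1}=\gamma_k(1-4s_k/3)^2,\qquad\gamma=\gamma_K .
\]
Since $\deg\gamma_{k+1}\le3\deg\gamma_k+2(k+1)^2$, we get $\deg\gamma\le3^K\sum_{k\ge1}2k^23^{-k}=3^{K+1}$.

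We claim that $0\le\gamma_k\le1$ and $9^k\gamma_kA_k\le1$. This holds for $k=0$. If it holds for $k$, then $s_k\in[0,1]$, so $0\le\gamma_{k+1}\le\gamma_k$ and
\[
9^{k+1}\gamma_{k+1}A_{k+1}=s_k(3-4s_k)^2=T_3(\sqrt{s_k})^2\le1 .
\]
The case $k=K$ gives (a).

Under the hypothesis of (b), $A_k\le2\cdot20^{-k}$ for $k\le K$. Then $s_k\le\frac1{10}(9/20)^k$ for $k<K$, and $\gamma\ge1-\frac83\sum_{k<K}s_k\ge17/33$.
\end{proof}

\begin{lemma}[Substitution]\label{lem:subst}
For each $j$ let $g_j$ be real on the $j$th side of $X$ and holomorphic near its ellipse $\El_\eta$, with $|g_j|\le M_j$ on that ellipse. Let $F$ be a real polynomial with $|F|\le\Gamma$ on the polydisc $|z_j|\le15M_j$. For every integer $k\ge0$, the function $F(g_1(x_1),\dots,g_n(x_n))$ is within $\Gamma e^{-k}$ on $X$ of a real polynomial of total degree at most $k\lceil2/\eta\rceil$.
\end{lemma}

\begin{proof}
Let $b=\lceil2/\eta\rceil$ and $g_j(x_j;\xi)=\sum_{r\ge1}\xi^r(\Pi_{rb}\,g_j-\Pi_{(r-1)b}\,g_j)(x_j)$. By Lemma~\ref{lem:filter}, the $r$th coefficient is at most $3(1+e^2)M_je^{-2r}$ in modulus. So $g_j(x_j;1)=g_j(x_j)$, and for $|\xi|\le e$,
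\[
|g_j(x_j;\xi)|\le\frac{3(1+e^2)}{e-1}M_j\le15M_j .
\]
The coefficient of $\xi^r$ in $F(g_1(x_1;\xi),\dots,g_n(x_n;\xi))$ is a polynomial in $x$ of degree at most $rb$. By Cauchy's estimate its modulus on $X$ is at most $\Gamma e^{-r}$. Add the coefficients with $r\le k$.
\end{proof}

\subsection{The abstraction for many modes}

\begin{proposition}\label{prop:many}
Let $\ell\ge1$ be an integer, $\nu=\min\{n,\ell e^{2w}\}$ and $\mu=\log(\nu/\ell)$. If $\mu\ge9$, then softmax has an abstraction on $X$ of tolerance $34e^{-\ell}$ and degree $O(\ell\,w\,e^{\mu/2}/\mu)$.
\end{proposition}

The factor $1/\mu$ has a simple source. The guard is the most expensive part of the construction, and it only has to locate each logit to within a distance of order $\mu$.

\begin{proof}
\emph{Step 1: notation.} For $x\in X$ and $t\in\R$ write
\begin{gather*}
y_j=x_j-t,\qquad p_j=1-G(y_j),\qquad\omega_j=\omega(y_j),\\
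S=\sum_jp_j,\qquad Z=\sum_je^{y_j},\qquad\Phi_i=\prod_{j\ne i}(1-p_j).
\end{gather*}
Then $a_i=\int\omega_i\Phi_i\,dt$, and
\begin{equation}\label{eq:ident}
\sum_i\omega_i=-\partial_tS,\qquad\sum_i\omega_i\Phi_i=\partial_te^{-Z}.
\end{equation}
In particular, the values of $t$ with $Z\ge\ell$ contribute exactly $e^{-\ell}$ to $\sum_ia_i=1$.

Define $t_0$ by $\sum_je^{m_j-w-t_0}=\ell$, and let $\bar p_j=\min\{1,e^{m_j+w-t_0}\}$. For $t\le t_0$ we have $Z\ge\ell$. For $t\ge t_0$ we have $p_j\le\bar p_j$, and
\begin{equation}\label{eq:mass}
\int_{t_0}^\infty\sum_i\omega_i\,dt=S|_{t=t_0}\le\sum_j\bar p_j\le\nu .
\end{equation}
The functions below are defined for $t\ge t_0$. Choose
\[
K=\lfloor\mu/9\rfloor,\qquad R=\lceil10^5\,\nu\,9^{-K}\rceil,\qquad D=\lceil9\sqrt{R\ell}\,\rceil .
\]
Then $9^K\le e^{\mu/4}$, $20^K\le e^{\mu/2}$ and $R\ge10^5\ell e^{3\mu/4}$. It follows that
\begin{equation}\label{eq:par}
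\ell+\log\nu\le D\le R/30,\qquad3^KD=O(\ell e^{\mu/2}),\qquad\mu^2=O(3^K).
\end{equation}

\emph{Step 2: the guard.} Put $u_j=\sigma\big(9+24(y_j-\log\bar p_j)/\mu\big)$. Since $\sigma(3)>19/20$ and $\sigma(-3)<1/20$,
\[
u_j<\tfrac{19}{20}\ \Longrightarrow\ p_j\le e^{y_j}\le\bar p_je^{-\mu/4},
\qquad
u_j>\tfrac1{20}\ \Longrightarrow\ \bar p_j\le e^{y_j+\mu/2}.
\]
Let $\gamma=\gamma(u)$ come from Lemma~\ref{lem:guard} with $\alpha_j=\bar p_j/\nu$. The first implication and part (a) give
\[
\gamma S\le2\nu9^{-K}+\nu e^{-\mu/4}\le3\cdot10^{-5}R .
\]
If $Z\le\ell$, the second implication gives $\sum_{j:\,u_j>1/20}\alpha_j\le\ell e^{\mu/2}/\nu\le20^{-K}$, so $\gamma\ge1/2$ by part (b).

Let $\Psi=\Pr[\Bin(8D,\gamma)\ge D]$. This is a polynomial in $u$ of degree at most $D_1=24\cdot3^KD$. The union bound and Hoeffding's inequality give, respectively,
\begin{equation}\label{eq:psi}
0\le\Psi\le\min\{1,8e\gamma\}^D,\qquad1-\Psi\le e^{-D}\ \text{ if }Z\le\ell .
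\end{equation}

\emph{Step 3: the zero test.} Let $H_j$ be independent Bernoulli variables with means $p_j$, and let $\Sigma_i=\sum_{j\ne i}H_j$. Thus $\Phi_i=\Pr[\Sigma_i=0]$. With $P$ from Lemma~\ref{lem:or}, set $Q_i=\E P(\Sigma_i)$. For $r\ge R$, \eqref{eq:growth} gives $|P(r)|\le(4r/R)^D$. Therefore
\begin{equation}\label{eq:Q}
|Q_i-\Phi_i|\le e^{-\ell}\,\E\frac1{(\Sigma_i+1)(\Sigma_i+2)}+\E(4\Sigma_i/R)^D .
\end{equation}

For the last term, expand $\Sigma_i^D$ one factor at a time. Each new index either repeats an earlier one, in fewer than $D$ ways, or contributes its probability $p_j$. So $\E\Sigma_i^D\le(S+D)^D$. By Step 2 and \eqref{eq:par},
\begin{equation}\label{eq:over}
\Psi\,\E(4\Sigma_i/R)^D\le\Big(\frac{4(8e\gamma S+D)}{R}\Big)^D\le e^{-D}.
\end{equation}
In particular $|\Psi Q_i|\le1+e^{-\ell}+e^{-D}\le2$.

For the other term of \eqref{eq:Q},
\[
\E\frac1{(\Sigma_i+1)(\Sigma_i+2)}=\int_0^1v\prod_{j\ne i}(1-vp_j)\,dv\le e\int_0^1ve^{-vS}\,dv .
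\]
By \eqref{eq:ident},
\begin{equation}\label{eq:rank}
\int_{t_0}^\infty\Big(\sum_i\omega_i\Big)\int_0^1ve^{-vS}\,dv\,dt\le\int_0^1v\int_0^\infty e^{-vs}\,ds\,dv=1 .
\end{equation}
This is why neither the sum over modes nor the integral over $t$ costs a logarithm.

Now decompose
\[
a_i-\int_{t_0}^\infty\omega_i\Psi Q_i\,dt
=\int_{-\infty}^{t_0}\omega_i\Phi_i\,dt+\int_{t_0}^\infty\omega_i\Phi_i(1-\Psi)\,dt+\int_{t_0}^\infty\omega_i\Psi(\Phi_i-Q_i)\,dt .
\]
Take absolute values and sum over $i$. The first two integrals total at most $e^{-\ell}+e^{-D}$, by Step 1 and \eqref{eq:psi}. The third totals at most $e^{1-\ell}+\nu e^{-D}$, by \eqref{eq:mass} and \eqref{eq:Q}--\eqref{eq:rank}. Since $\nu e^{-D}\le e^{-\ell}$,
\begin{equation}\label{eq:ideal}
\sum_i\Big|a_i-\int_{t_0}^\infty\omega_i\Psi Q_i\,dt\Big|\le6e^{-\ell}.
\end{equation}

\emph{Step 4: polynomials in the logits.} We replace $Q_i$, $\Psi$ and $\omega_i$ in turn, uniformly in $t\ge t_0$.

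By Newton's formula, $Q_i=\sum_{r=0}^D\Delta^rP(0)\,e_r\big((p_j)_{j\ne i}\big)$, where $e_r$ is the elementary symmetric polynomial. The forward differences satisfy $|\Delta^rP(0)|\le2^r$, because $D\le R$. On the ellipses of semi-minor axis $1$ we have $\eta\asymp1/w$, and \eqref{eq:mag} bounds $|p_j|$ by $\min\{2,e^{m_j+w+1-t_0}\}\le e\bar p_j$. On the polydisc of radii $15e\bar p_j$, using $\nu\le De^\mu$,
\[
|Q_i|\le\sum_{r=0}^D\frac{(82\nu)^r}{r!}\le(82e^\mu)^De^D\le e^{2\mu D}.
\]
Lemma~\ref{lem:subst} gives $\widetilde Q_i$ of degree $O(w\mu D)$ with $|\widetilde Q_i-Q_i|\le e^{-D}$ on $X$.

Next, $|\sigma(z)|\le1$ for $|\im z|\le\pi/2$. So $|u_j|\le1$ on the ellipses of semi-minor axis $\mu/16$, for which $\lceil2/\eta\rceil=O(w/\mu)$ because $\mu\le2w$. To bound $\Psi$ at a point $z$ with all $|z_j|\le15$, write $z=\frac12\mathbf 1+z'+iz''$ with $z',z''\in[-16,16]^n$. The polynomial
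\[
(s',s'')\longmapsto\Psi\big(\tfrac12\mathbf1+(s'z'+s''z'')/64\big)
\]
is bounded by $1$ on $[-1,1]^2$. Applying \eqref{eq:growth} in each variable, at $(64,64i)$, gives $|\Psi(z)|\le129^{2D_1}\le e^{10D_1}$. Use Lemma~\ref{lem:subst} with $k=10D_1+\lceil2\mu D\rceil+D=O(3^KD)$. It gives $\widetilde\Psi$ of degree $O(3^KDw/\mu)$ with $|\widetilde\Psi-\Psi|\le e^{-2\mu D-D}$. Since $|\widetilde Q_i|\le2e^{2\mu D}$, on $X$ we obtain
\begin{equation}\label{eq:prod}
|\widetilde\Psi\widetilde Q_i-\Psi Q_i|\le3e^{-D},\qquad|\widetilde\Psi\widetilde Q_i|\le3 .
\end{equation}

Finally, regard $\omega_i$ as a function of $x_i$ with values in $L^1(t_0,\infty)$. On the ellipse of semi-minor axis $1$, \eqref{eq:mag} bounds its norm by $\min\{1/\cos1,\,e^{m_i+w+1-t_0}\}\le e\bar p_i$. Lemma~\ref{lem:filter} gives $\widetilde\omega_i$ of degree $O(wD)$ with
\[
\int_{t_0}^\infty|\widetilde\omega_i-\omega_i|\,dt\le3e\bar p_ie^{-D}.
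\]

\emph{Step 5: assembly.} Set $q_i=\int_{t_0}^\infty\widetilde\omega_i\widetilde\Psi\widetilde Q_i\,dt$. The coefficients of $\widetilde\Psi\widetilde Q_i$ are continuous in $t$, and bounded by \eqref{eq:prod}. Those of $\widetilde\omega_i$ are integrable. So $q_i$ is a polynomial in $x$, and by \eqref{eq:par} its degree is
\[
O\big(w\mu D+3^KDw/\mu\big)=O\big(\ell\,w\,e^{\mu/2}/\mu\big).
\]
By \eqref{eq:mass} and \eqref{eq:prod}, the replacements add at most $(3+9e)\nu e^{-D}\le28e^{-\ell}$ to the error \eqref{eq:ideal}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Let $\ell=\lceil L\rceil+4$. If $n<e^9\ell$, part (ii) gives degree $O(wL)$, which suffices because $e^{\lambda/2}/\lambda\ge1$. Otherwise enlarge $w$ to $\max\{w,9/2\}$, which changes it by a bounded factor. Then $\mu\ge9$ and $\mu=\lambda+O(1)$. Proposition~\ref{prop:many} gives the stated degree with tolerance $34e^{-\ell}\le\eps$.
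\end{proof}

\section{Scope and Limits}\label{sec:limits}

The results should be read with three qualifications.

\emph{(i) What the lower bounds cover.} They apply to any method that returns one polynomial in the logits with a remainder satisfying \eqref{eq:abs}. This includes nested scalar abstractions followed by order reduction, where the final total degree is what counts. They do not apply to methods that split the box, or that enclose the output set without keeping its dependence on the input. Logits confined to a lower-dimensional set may need less.

\emph{(ii) What the upper bounds measure.} They bound total degree, not the number of generators or the running time. The constants in Proposition~\ref{prop:many} are large, and we report no experiments.

\emph{(iii) What remains open.} The leading constant is determined only when $n=o(L)$. Elsewhere the degree is known up to an absolute factor. The threshold $10^{-4}$ comes from Lemma~\ref{lem:corner} and has not been optimized.

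\section{Conclusion}

For a two-mode gate, the height of the poles determines the best certified wall, and filtered Chebyshev expansions attain it. With more modes the poles still determine the degree as long as $n=O(\log(1/\eps))$. Beyond that, a second cost takes over: the polynomial must detect a few large logits among many small ones. No change of basis avoids this cost, and Theorem~\ref{thm:main} gives its order jointly in the width, the tolerance and the number of modes.

\begin{thebibliography}{99}
\bibitem{XA} P. Xie and A. Alanwar, ``Chebyshev polynomial zonotope abstractions for certified reachability of learning-enabled systems,'' arXiv:2611.23246, 2026.
\bibitem{Wei} D. Wei et al., ``Convex bounds on the softmax function with applications to robustness verification,'' arXiv:2303.01713, 2023.
\bibitem{Ataei} M. Ataei, ``Conic certification of transformer attention,'' arXiv:2611.00585, 2026.
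\bibitem{Cho} W. Cho, G. Hanrot, T. Kim, M. Park, and D. Stehl\'e, ``Fast and accurate homomorphic softmax evaluation,'' in \emph{Proc. ACM CCS}, 2024, arXiv:2410.11184.
\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol.~4, 1994.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, ``Bounds for small-error and zero-error quantum algorithms,'' in \emph{Proc. FOCS}, 1999.
\bibitem{PW} D. Poulin and P. Wocjan, ``Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer,'' arXiv:0905.2199, 2009.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond,'' in \emph{Proc. STOC}, 2019.
\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol.~48, 2001.
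\bibitem{AM} M. Arihara and M. Murao, ``Sample-query interconversion of block encoding of unknown quantum states,'' arXiv:2608.22470, 2026.
\bibitem{Akh} N. I. Akhiezer, \emph{Theory of Approximation}. Ungar, 1956.
\bibitem{Bab} K. I. Babenko, ``Best approximations to a class of analytic functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~22, 1958.
\bibitem{Yel} J. I. Yellott, ``The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution,'' \emph{J. Math. Psych.}, vol.~15, 1977.
\bibitem{SheAlg} A. A. Sherstov, ``Algorithmic polynomials,'' in \emph{Proc. STOC}, 2018, arXiv:1801.04607.
\bibitem{HMW} P. H{\o}yer, M. Mosca, and R. de Wolf, ``Quantum search on bounded-error inputs,'' in \emph{Proc. ICALP}, 2003.
\bibitem{SheRob} A. A. Sherstov, ``Making polynomials robust to noise,'' \emph{Theory Comput.}, vol.~9, 2013.
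\bibitem{DH} C. D\"urr and P. H{\o}yer, ``A quantum algorithm for finding the minimum,'' arXiv:quant-ph/9607014, 1996.
\bibitem{NR} D. J. Newman and T. J. Rivlin, ``Approximation of monomials by lower degree polynomials,'' \emph{Aequationes Math.}, vol.~14, 1976.
\bibitem{PP} S. Pednekar and S. Podder, ``A general composition theorem for approximate degree,'' arXiv:2609.30139, 2026.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\end{thebibliography}

\end{document}
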